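# Limits of uniqueness for semi-discrete transport with norm cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $p$-norm cost on $\mathbb R^d$ with $1<p<\infty$ and $d\ge2$, transport from an absolutely continuous source to finitely many points has a unique solution, given by a partition. This paper determines all norms with that property, and shows how far the finite target can be enlarged when $d\ge3$. A compact target set retains uniqueness for all of these norms if and only if it is countable or collinear. As the norm ranges over this class, the critical Hausdorff dimension of targets for uniqueness takes exactly the values in $[0,d-2]\cup\{d-1\}$.

## 1. Introduction

In semi-discrete optimal transport, an absolutely continuous source is moved to finitely many target points. Solutions are described by one real shift per target, and the shifts divide the source into cells. Walsh [15] showed that for a $p$-norm cost with $1<p<\infty$ the cells always form a partition, so that the solution is unique, and that this can fail for $p=1$ and $p=\infty$. Two hypotheses invite improvement: the special form of the norm, and the finiteness of the target.

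This paper finds the limits of both. All measures have compact support in $\mathbb R^d$, $d\ge2$, and all sources are absolutely continuous. Call a norm *partitioning* if it gives uniqueness for every source and every finite target.

1. A norm is partitioning if and only if the distribution of its gradient vanishes on every affine hyperplane (Theorem 3.1). In particular, the matrix analogues of the $1$-norm and the $\infty$-norm are partitioning on real $m\times m$ matrices, $m\ge3$.
2. Let $d\ge3$. Countable and collinear target sets give uniqueness for every partitioning norm. For *every* other compact set, uniqueness fails for some partitioning norm, which can be taken $C^1$ away from the origin and arbitrarily close to the Euclidean norm (Theorem 3.8 and Corollary 3.9).
3. For a strictly convex norm, the critical Hausdorff dimension of targets is $d-1$. For every other norm it is at most $d-2$. When $d\ge3$, each real number in $[0,d-2]$ is the critical dimension of a partitioning norm (Corollaries 3.11 and 3.14).

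## 2. Background

### 2.1. Optimal transport with a norm cost

Write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for its unit sphere, and $\mathcal H^s$ for Hausdorff measure. The terms "null" and "positive measure" refer to Lebesgue measure unless another measure is named.

Let $N$ be a norm on $\mathbb R^d$, with dual ball $K^\circ=\{\xi:\xi\cdot x\le N(x)\text{ for all }x\}$. For $\xi\in K^\circ$, define
$$R_\xi(x):=N(x)-\xi\cdot x\ge0,\qquad C(\xi):=\{x:R_\xi(x)=0\}.$$
Thus $C(\xi)$ is the outer normal cone of $K^\circ$ at $\xi$. For $\xi\in\partial K^\circ$, it is also the cone over a face of the unit ball of $N$. The norm is *strictly convex* if all these cones are half-lines, and it *has a facet* if one of them has interior points.

**Definition 2.1 (Monge–Kantorovich problem).** A *source* $\mu$ is an absolutely continuous probability measure with compact support. A *target* $\nu$ is any probability measure with compact support. A *plan* is a measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\mu$ and $\nu$. It is *optimal* if it minimizes $\int N(x-y)\,d\pi$.

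A *potential* is a function $u:\mathbb R^d\to\mathbb R$ such that $u(x)-u(y)\le N(x-y)$ for all $x,y$. Write $x\to y$ when equality holds.

The first statement below is Kantorovich duality; see [14]. The second is due to Champion and De Pascale [5].

**Theorem 2.2.** *Fix a norm, a source and a target.*

1. *There is a potential such that every optimal plan is concentrated on $\{(x,y):x\to y\}$. Conversely, a plan concentrated on this set for some potential is optimal.*
2. *Some optimal plan is induced by a map.*

If $x\to y$, then $u$ is affine on the segment between $x$ and $y$. Hence, whenever $u$ is differentiable at $x$, one has $\nabla u(x)\in K^\circ$ and
$$x\to y\quad\Longrightarrow\quad x-y\in C(\nabla u(x)).\tag{2.1}$$

### 2.2. Shifts and boundary sets

The shift characterization of Rüschendorf and Uckelmann [13] extends to a compact set $S$ of targets. Given continuous shifts $a:S\to\mathbb R$, let
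$$F(x):=\max_{y\in S}\{a(y)-N(x-y)\}.$$
The cell of $y$ consists of the points $x$ for which $y$ attains this maximum. The function $u=-F$ is a potential, and $x\to y$ for every $x$ in the cell of $y$. Conversely, if $u$ is any potential and $a=-u|_S$, then $x\to y\in S$ implies that $x$ is in the cell of $y$. Overlapping cells can therefore be studied through potentials.

**Definition 2.3 (Boundary set).** For a potential $u$ and a $\sigma$-compact set $S$, let
$$B(u,S):=\{x:\ x\to y_1\text{ and }x\to y_2\text{ for some distinct }y_1,y_2\in S\}.$$
This set is $\sigma$-compact.

### 2.3. Formalizing uniqueness

**Definition 2.4 (Uniqueness sets).** A $\sigma$-compact set $S$ is a *uniqueness set* for $N$ if the optimal plan is unique for every source and every target with $\nu(S)=1$. The norm is *partitioning* if every finite set is a uniqueness set. Its *critical dimension* is
$$s(N):=\inf\{\dim_H S:\ S\text{ is compact and is not a uniqueness set for }N\}.$$

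**Theorem 2.5.** *A $\sigma$-compact set $S$ is a uniqueness set if and only if $B(u,S)$ is null for every potential $u$. When this fails, uniqueness fails for a source that is uniform on a cube.*

*Proof.* Suppose the boundary sets are null, and take $u$ from Theorem 2.2. All optimal plans are concentrated on the single graph $\{(x,y):y\in S,\ x\to y,\ x\notin B(u,S)\}$, so they coincide.

Suppose instead that $B(u,S)$ has positive measure. Passing to a subset, assume $S$ is compact. Replace $u(x)$ by $\min_{y\in S}\{u(y)+N(x-y)\}$, which does not change $u$ on $S\cup B(u,S)$. Now $\{y\in S:x\to y\}$ is nonempty and compact for every $x$. Its lexicographically first and last points are Borel functions of $x$, and they differ on the boundary set.

Let $\mu$ be uniform on a cube that meets the boundary set in positive measure. Send half of the mass at $x$ to each of those two points. This plan is optimal for its marginals and is not induced by a map. Theorem 2.2(2) supplies a different optimal plan. ∎

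The terminology can be summarized as follows:

> A norm is partitioning exactly when, for every finite target set and every choice of shifts, distinct cells overlap in null sets.

### 2.4. Known uniqueness results

For $v\ne0$ and $k\in\mathbb R$, define the weighted bisector
$$T(v,k):=\{x:N(x)-N(x-v)=k\}.$$
By the criterion of Cuesta-Albertos and Tuero-Díaz [6], semi-discrete solutions are unique when all these sets are null. Geiß, Klein, Penninger and Rote [8] obtain unique partitions under a related condition, which holds for the Euclidean norm and for strictly convex planar norms. They ask how far their assumptions can be relaxed. Hartmann and Schuhmacher [9] treat the Euclidean norm, Walsh [15] treats the $p$-norms with $1<p<\infty$, and Dieci and Omarov [7] treat positive combinations of those norms. All of these norms are strictly convex. On the topological side, Horváth [10] showed that unweighted bisectors can all be topological planes without strict convexity.

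For infinite targets, the closest result is that of Milne, Bilocq and Nachman [12]. They prove that the optimal map for the Euclidean norm is unique when the target is supported in a $C^1$ submanifold of dimension at most $d-2$. Corollary 3.11 extends this to all strictly convex norms and all $\sigma$-compact $\mathcal H^{d-1}$-null sets. The main constructions of this paper concern norms that are not strictly convex.

## 3. Mathematical support

Section 3.1 gives two examples, and Section 3.2 identifies the partitioning norms. Section 3.3 builds a family of such norms. Sections 3.4 and 3.5 use that family to settle the two questions about infinite targets.

### 3.1. Two norms without facets

#### 3.1.1. The double cone

On $\mathbb R^3$, let $N(x)=(x_1^2+x_2^2)^{1/2}+|x_3|$, and let $v=(0,0,1)$. The bisector $T(v,1)$ contains the half-space $x_3\ge1$. Thus the absence of facets does not guarantee a partition.

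#### 3.1.2. The operator norm

Let $N$ be the operator norm on real $m\times m$ matrices, $m\ge3$. Corollary 3.3 will show that $N$ is partitioning. Nevertheless, the union of two circles
$$S=\{\operatorname{diag}(Q,0):Q\in O(2)\}$$
is not a uniqueness set.

To see this, take zero shifts, and let $N(x-10e_1e_1^{\mathsf T})<1$. For each $y\in S$, the largest singular value of $x-y$ exceeds $8$, and the others are less than $2$. Let $y=\operatorname{diag}(Q,0)$ be a nearest point of $S$ to $x$. Then $\nabla N(x-y)=vw^{\mathsf T}$, where $v,w$ are the top left and right singular vectors. Let $\bar v,\bar w\in\mathbb R^2$ consist of their first two coordinates.

Stationarity under rotations of $Q$ says that $\bar w$ and $Q^{\mathsf T}\bar v$ are linearly dependent. Let $P$ be the reflection in a line through the origin containing both, and let $y'=\operatorname{diag}(QP,0)\ne y$. Then $y'w=yw$ and $y'^{\mathsf T}v=y^{\mathsf T}v$. Hence $N(x-y)$ is a singular value of $x-y'$. It exceeds $8$, so it is the largest one. Therefore every $x$ in an open ball has two nearest points in $S$, and Theorem 2.5 applies.

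### 3.2. The partitioning norms

Let $\sigma$ be the image under $\nabla N$ of Lebesgue measure on $\{N\le1\}$. Let $V(N)$ consist of $0$ and all $v\neq0$ such that $\{0,v\}$ is not a uniqueness set. By Theorem 2.5, a countable set is a uniqueness set exactly when none of its nonzero differences lies in $V(N)$.

**Theorem 3.1.** *The set $T(v,k)$ has positive measure if and only if $\sigma\{\xi:\xi\cdot v=k\}>0$. A vector $v\ne0$ lies in $V(N)$ if and only if this holds for some $k$. Consequently, $N$ is partitioning if and only if $\sigma$ vanishes on every affine hyperplane.*

*Proof.* The gradient of a Lipschitz function vanishes almost everywhere on each level set. So, for almost every $x\in T(v,k)$,
$$\nabla N(x)=\nabla N(x-v)=:\xi,\qquad x,\ x-v\in C(\xi).\tag{3.1}$$
Then $k=\xi\cdot x-\xi\cdot(x-v)=\xi\cdot v$. Since $\nabla N$ is homogeneous of degree zero, this proves one implication.

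Conversely, suppose $G=\{x:\nabla N(x)\cdot v=k\}$ has positive measure. So does $G\cap(G+\tau v)$ for some $\tau>0$. For $x$ in this intersection, the convex function $t\mapsto N(x-tv)$ has derivative $-k$ at both $0$ and $\tau$. It is therefore affine between them, and $x/\tau\in T(v,k)$.

Finally, $B(u,\{0,v\})\subseteq T(v,u(v)-u(0))$ for every potential $u$. In the other direction, $T(v,k)\subseteq B(u,\{0,v\})$ for $u(x)=\min\{N(x),k+N(x-v)\}$. The remaining assertions follow from Theorem 2.5. ∎

The criterion also determines which sets of exceptional differences can occur.

**Theorem 3.2.** *If $N$ has a facet, then $V(N)=\mathbb R^d$. Otherwise, $V(N)$ is a finite or countable union of linear subspaces of dimension at most $d-2$. Every nonempty union of this kind equals $V(N)$ for some norm.*

*Proof.* Call an affine subspace *minimal* if it has positive $\sigma$-measure and none of its proper affine subspaces does. Distinct minimal subspaces meet in $\sigma$-null sets, so there are at most countably many. Every affine subspace of positive $\sigma$-measure contains one. Theorem 3.1 gives
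$$V(N)=\bigcup_{A\text{ minimal}}(A-A)^\perp.\tag{3.2}$$
Some minimal subspace is a point exactly when $N$ has a facet. Each gradient $\nabla N(x)$ is the unique maximizer of $\xi\cdot x$ on $K^\circ$, so it is an extreme point of $K^\circ$. A line contains at most two extreme points, and hence cannot be minimal. This proves the first two assertions.

Now let $L_i$ be the prescribed subspaces, and let $P_i$ be the orthogonal projection onto $L_i^\perp$. Choose unit vectors $q_i\notin L_i$ and numbers $\delta_i\in(0,1)$ so that the double cones $U_i=\{x:|q_i\cdot x|>(1-\delta_i)|x|\}$ are pairwise disjoint. Define
$$M_i(x):=|q_i\cdot x|+\delta_i|P_ix|,\qquad N(x):=\max\Big\{|x|,\ \sup_iM_i(x)\Big\}.$$
The open set $W_i=\{x:M_i(x)>|x|\}$ contains $q_i$ and lies in $U_i$. Thus $N=M_i$ on $W_i$, and almost everywhere there
$$v\cdot\nabla N(x)=\pm\, v\cdot q_i+\delta_i\,\frac{P_iv\cdot P_ix}{|P_ix|}.$$
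Since $P_i$ has rank at least two, this is constant on a set of positive measure exactly when $v\in L_i$. Outside $\bigcup_iW_i$, one has $\nabla N(x)=x/|x|$ almost everywhere, and the level sets of $v\cdot x/|x|$ are null for $v\ne0$. Hence $V(N)=\bigcup_iL_i$. ∎

In the plane, then, partitioning is equivalent to strict convexity. In higher dimensions the class is much larger.

**Corollary 3.3.** *A norm is partitioning if it is invariant under a connected group of orthogonal maps that acts irreducibly on $\mathbb R^d$. In particular, for $1\le p\le\infty$, the Schatten $p$-norm is partitioning on real $m\times m$ matrices when $m\ge3$, and on traceless Hermitian $m\times m$ matrices when $m\ge2$.*

*Proof.* The group preserves $\sigma$, so it permutes the minimal subspaces. Each orbit is a countable connected subset of an affine Grassmannian, and so is a point. Thus every minimal $A$ is invariant. The point of $A$ closest to the origin is fixed by the group, so it is $0$. Since $\sigma\{0\}=0$, irreducibility gives $A=\mathbb R^d$. Now apply (3.2). For the examples, use the irreducible actions of $SO(m)\times SO(m)$ and $SU(m)$, respectively. ∎

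### 3.3. Norms built from flat ridges

Let $d\ge3$. The norms below are obtained by putting a crease in the Euclidean dual ball along a prescribed compact set.

**Definition 3.4 (Flat ridge).** A *flat ridge* consists of a nonempty compact set $\Xi\subset\mathbb S$, disjoint from $-\Xi$, and a $C^2$ function $f$ defined near $\Xi$, such that for all $\xi,\xi'\in\Xi$:

1. $f(\xi)=0$ and $D^2f(\xi)=0$;
2. the vectors $\xi$ and $n(\xi):=\nabla f(\xi)$ are linearly independent;
3. $\gamma(\xi,\xi'):=(\xi'-\xi)\cdot n(\xi')\ge0$.

By Taylor's theorem, uniformly for $\xi,\xi'\in\Xi$ as $|\xi-\xi'|\to0$,
$$|n(\xi)-n(\xi')|=o(|\xi-\xi'|),\qquad\gamma(\xi,\xi')=o(|\xi-\xi'|^2).\tag{3.3}$$

**Theorem 3.5.** *Given a flat ridge, for every sufficiently small $\varepsilon>0$ there is a norm $N$, of class $C^1$ away from the origin, with the following properties.*

1. *The cone $C(\xi)$ is a half-line for $\xi\in\partial K^\circ\setminus(\Xi\cup-\Xi)$.*
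2. *Each $\xi\in\Xi$ lies in $\partial K^\circ$, and $C(\xi)=\{\alpha\xi+\beta n(\xi):|\beta|\le\varepsilon\alpha\}$.*
3. *Uniformly over $\xi\in\Xi$ and $q=\alpha\xi+\beta n(\xi)\in C(\xi)\setminus\{0\}$,*
$$R_\xi(q+e)\le(1+o(1))\frac{|e|^2}{2\alpha}\qquad\text{as }|e|/\alpha\to0.\tag{3.4}$$

*As $\varepsilon\to0$, these norms converge to the Euclidean norm uniformly on $\mathbb S$.*

*Proof.* Multiply $f$ by a cutoff equal to $1$ near $\Xi$, and add its reflection. In this way, assume that $f$ is even and belongs to $C^2_c(\mathbb R^d)$. Choose a smooth even function $\psi\ge0$ that vanishes exactly on $\Xi\cup-\Xi$ and is constant outside a compact set. Define
$$\Psi(\eta):=|\eta|^2+2\varepsilon\sqrt{f(\eta)^2+\psi(\eta)^2},$$
where $\varepsilon$ is so small that $\Psi(0)<1$ and $\varepsilon(\|D^2f\|_\infty+\|D^2\psi\|_\infty)\le\frac12$.

The square root equals $\max_t(f\cos t+\psi\sin t)$, so $\Psi(\eta)-\frac12|\eta|^2$ is convex. Hence $K^\circ:=\{\Psi\le1\}$ is a symmetric, strictly convex body, which tends to the Euclidean ball as $\varepsilon\to0$. Its support function $N$ is a norm of class $C^1$ away from the origin.

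At a boundary point of $K^\circ$, the normal cone is generated by the subdifferential of $\Psi$. Off $\Xi\cup-\Xi$, the function $\Psi$ is differentiable, which gives (1). At $\xi\in\Xi$, write $n=n(\xi)$. Then $\Psi(\xi)=1$ and $\nabla\psi(\xi)=0$, so the derivative of $\Psi$ in direction $e$ is $2\xi\cdot e+2\varepsilon|n\cdot e|$. This gives (2).

For (3), choose $\eta\in K^\circ$ with $N(q+e)=\eta\cdot(q+e)$, and put $\Delta=\eta-\xi$. Then $R_\xi(q+e)=\Delta\cdot(q+e)$, and
$$2\xi\cdot\Delta=|\eta|^2-1-|\Delta|^2\le-2\varepsilon|f(\eta)|-|\Delta|^2.$$
Using $|\beta|\le\varepsilon\alpha$, one obtains
$$0\le R_\xi(q+e)\le-\frac\alpha2|\Delta|^2+\varepsilon\alpha\,|f(\eta)-n\cdot\Delta|+|\Delta||e|.$$
The middle term is at most $\alpha|\Delta|^2/4$, so $|\Delta|\le4|e|/\alpha$. Since $D^2f=0$ on $\Xi$, that term is then $o(\alpha|\Delta|^2)$, uniformly. Maximizing the resulting quadratic in $|\Delta|$ gives (3.4). ∎

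Call any such $N$ a *ridge norm*.

**Theorem 3.6.** *Let $N$ be a ridge norm.*

1. *If $\{\xi\in\Xi:n(\xi)\in\mathbb Rv\}$ is $\mathcal H^{d-2}$-null for every $v\ne0$, then $N$ is partitioning.*
2. *Suppose $\mathcal H^{d-2}(\Xi)>0$. If a compact set $S$ contains $0$ and a positive multiple of $n(\xi)$ for every $\xi\in\Xi$, then $S$ is not a uniqueness set.*

*Proof.* Near $\Xi$, the set $\mathbb S\cap\{f=0\}$ is a $C^2$ manifold $M$ of dimension $d-2$, with tangent spaces $\{\xi,\nabla f(\xi)\}^\perp$. The map
$$\Lambda:M\times\mathbb R^2\to\mathbb R^d,\qquad\Lambda(\xi,\alpha,\beta):=\alpha\xi+\beta\nabla f(\xi),$$
is $C^1$, so it preserves null sets. When $\xi\in\Xi$, its derivative is
$$(\dot\xi,\dot\alpha,\dot\beta)\mapsto\alpha\dot\xi+\dot\alpha\xi+\dot\beta n(\xi).$$
Thus $\Lambda$ is a local diffeomorphism wherever $\xi\in\Xi$ and $\alpha\ne0$.

(1) Fix $v\neq0$, and let $\Xi_v$ be the set of $\xi\in\Xi$ such that $v=\Lambda(\xi,\alpha,\beta)$ for some $\alpha,\beta$. Solutions of this equation with $\alpha\ne0$ are isolated, and hence countable. Solutions with $\alpha=0$ have $n(\xi)\in\mathbb Rv$. So $\Xi_v$ is $\mathcal H^{d-2}$-null.

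For almost every $x\in T(v,k)\setminus\mathbb Rv$, (3.1) places the independent vectors $x$ and $x-v$ in one cone $C(\xi)$. By Theorem 3.5, either $\xi$ or $-\xi$ lies in $\Xi_v$. Therefore $x$ lies in the null set $\Lambda(\Xi_v\times\mathbb R^2)$. Every $T(v,k)$ is null, and Theorem 3.1 applies.

(2) Since $\Xi\subset K^\circ$, the function $u(x)=\max_{\xi\in\Xi}\xi\cdot x$ is a potential. Let $\xi\in\Xi$ and $y=t\,n(\xi)\in S$, with $t>0$. Condition (3) of Definition 3.4 gives $u(y)=\xi\cdot y$. If both $x$ and $x-y$ lie in $C(\xi)$, then $u(x)=\xi\cdot x$, so $x\to0$ and $x\to y$. By compactness, the numbers $t$ have an upper bound $t_0$. Hence
$$B(u,S)\supseteq\Lambda\big(\Xi\times[t_0/\varepsilon,\infty)\times[0,t_0]\big).$$
This set has positive measure, because $\Lambda$ is a local diffeomorphism at each point of the product. ∎

### 3.4. Targets that give uniqueness for every partitioning norm

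Countable sets are uniqueness sets for every partitioning norm. The other compact sets are classified in two steps:

1. Every line is a uniqueness set for every partitioning norm. [Theorem 3.7]
2. If $d\ge3$, any uncountable compact set that is not collinear supplies the normals of a flat ridge satisfying both parts of Theorem 3.6. [Theorem 3.8]

**Theorem 3.7.** *For any norm $N$ and any $v\notin V(N)$, each line parallel to $v$ is a uniqueness set.*

*Proof.* It suffices to treat $\mathbb Rv$. Fix a potential $u$, and put $\phi(t)=u(tv)$. Call $k$ *special* if $\phi(t)-kt$ attains its minimum over some open interval $I$ at two distinct points.

There are only countably many special numbers. Indeed, $I$ can be shrunk to have rational endpoints, and a rational $r$ can be chosen strictly between the two minimizers. Minimizers $t,t'\in I$ for slopes $k,k'$ satisfy $(k'-k)(t'-t)\ge0$. Since both slopes would have minimizers on both sides of $r$, the pair $(I,r)$ determines $k$.

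For rationals $r<r'$, let $E$ be the Borel set of differentiability points $x$ of $u$ such that $x\to t_1v$ and $x\to t_2v$ for some $t_1<r<r'<t_2$. These sets cover $B(u,\mathbb Rv)$ up to a null set, so it is enough to show that $E$ is null. Put $k(x)=\nabla u(x)\cdot v$. By (2.1),
$$t\mapsto N(x-tv)+k(x)\,t\quad\text{is constant on }[t_1,t_2].\tag{3.5}$$
For a fixed $k$, the points of $E$ with $k(x)=k$ therefore lie in $rv+(r'-r)T(v,k)$, which is null. So the points with $k(x)$ special may be removed from $E$. By Fubini's theorem, it now suffices to show that $E$ meets each line parallel to $v$ in a countable set.

On one such line, $k(x)$ is the slope of an affine piece of a fixed convex function, so it takes countably many values. If the intersection were uncountable, it would contain points $x$ and $x'=x+\tau v$ with the same value $k$ and with $0<\tau<r'-r$. Let $t_1',t_2'$ be the parameters belonging to $x'$.

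Let $J$ be the interval on which the convex function in (3.5) is minimal. Then $[t_1,t_2]\subseteq J$ and $[t_1',t_2']\subseteq J+\tau$. Since $t_2$ minimizes $\phi(t)+N(x-tv)$, it minimizes $\phi(t)-kt$ on $J$. Likewise, $t_1'$ minimizes $\phi(t)-kt$ on $J+\tau$. The bound on $\tau$ gives
$$t_2\in J\cap\operatorname{int}(J+\tau),\qquad t_1'\in(J+\tau)\cap\operatorname{int}J.$$
So the distinct points $t_1'$ and $t_2$ both minimize $\phi(t)-kt$ on $J\cup(J+\tau)$, and both are interior to it. This makes $k$ special, a contradiction. ∎

The second step uses two published results.

- If $\lambda_0,\lambda_1$ are compactly supported probability measures on $\mathbb R^{d-1}$ and $\lambda_0$ is absolutely continuous, then the gradient of some convex function $h:\mathbb R^{d-1}\to\mathbb R$ pushes $\lambda_0$ to $\lambda_1$; see Brenier [3] and McCann [11].
- A convex function $h:\mathbb R^{d-1}\to\mathbb R$ agrees with a $C^2$ function outside a set of arbitrarily small measure; see [1] and the account in [2].

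**Theorem 3.8.** *Let $d\ge3$, and let $S\subset\mathbb R^d$ be compact, uncountable and not contained in a line. There is a partitioning norm for which $S$ is not a uniqueness set. It can be chosen $C^1$ away from the origin and arbitrarily close to the Euclidean norm.*

*Proof.* **A Cantor set of directions.** Some $y_0\in S$ is joined to the other points of $S$ by uncountably many lines. Indeed, if a given point of $S$ does not have this property, one line contains uncountably many points of $S$, and any $y_0\in S$ off that line will do.

Translate so that $y_0=0$. After permuting and reflecting coordinates, there is $\delta>0$ for which the compact set
$$\{z\in\mathbb R^{d-1}:\ t(z,-1)\in S\text{ for some }t\ge\delta\}$$
is uncountable. In its perfect kernel, perform a Cantor construction with $2^m$ disjoint balls of radius at most $4^{-m}$ at stage $m$. The resulting compact set $Z$ has $\mathcal H^1(Z)=0$ and carries a nonatomic probability measure.

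**A convex graph with these normals.** Let $D$ be the open unit ball of $\mathbb R^{d-1}$. Choose a convex $h$ whose gradient pushes the uniform measure on $D$ to that nonatomic measure. Then $\nabla h\in Z$ almost everywhere on $D$, and each level set of $\nabla h$ in $D$ is null.

Choose $g\in C^2$ that agrees with $h$ on a subset of $D$ of positive measure. After a null set is removed, $\nabla g=\nabla h\in Z$ on this subset. Each $\partial_ig$ maps the subset into a null subset of $\mathbb R$. By the coarea formula, $\nabla\partial_ig=0$ almost everywhere on it. Hence there is a compact $E\subset D$ of positive measure on which
$$g=h,\qquad\nabla g=\nabla h\in Z,\qquad D^2g=0.$$
Put $f_0(\omega,b)=g(\omega)-b$ and $G=\{(\omega,h(\omega)):\omega\in E\}$. On $G$, one has $f_0=0$, $D^2f_0=0$ and $\nabla f_0\in Z\times\{-1\}$. Convexity of $h$ gives $(q'-q)\cdot\nabla f_0(q')\ge0$ for $q,q'\in G$.

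**A spherical slice.** Choose $q_0$ in the support of $\mathcal H^{d-1}|_G$, and a point $o$ such that $q_0-o$ and $\nabla f_0(q_0)$ are independent. Replace $G$ by its intersection with a small closed ball about $q_0$. Then $q-o$ and $\nabla f_0(q)$ are independent throughout $G$, and $G-o$ is disjoint from its negative.

On the graph of $g$, the function $|q-o|$ has nonzero tangential gradient at every point of $G$. The coarea formula gives $r>0$ such that
$$\Xi:=\{\xi\in\mathbb S:o+r\xi\in G\}$$
has positive $\mathcal H^{d-2}$-measure. With $f(\xi)=f_0(o+r\xi)/r$, this is a flat ridge, and $n(\Xi)\subseteq Z\times\{-1\}$. By Theorem 3.6(2), $S$ is not a uniqueness set for its ridge norms.

**Partitioning.** A line through the origin contains at most one vector $(z,-1)$. For fixed $z$, the set $\{\omega\in D:z\in\partial h(\omega)\}$ is convex and null, so it lies in a hyperplane of $\mathbb R^{d-1}$. Moreover, $h$ is affine on it. Thus $\{\xi\in\Xi:n(\xi)=(z,-1)\}$ lies in an affine subspace of dimension $d-2$. Such a subspace meets $\mathbb S$ in an $\mathcal H^{d-2}$-null set. Theorem 3.6(1) shows that the ridge norms are partitioning. ∎

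**Corollary 3.9.** *For $d\ge3$, a compact set is a uniqueness set for every partitioning norm if and only if it is countable or contained in a line.*

### 3.5. The critical dimension of a norm

The possible values of $s(N)$ are found in three steps:

1. If $\mathcal H^{d-1}(S)=0$, boundary points whose cone is a half-line are negligible. This settles strictly convex norms. [Theorem 3.10]
2. For a ridge norm, a lower bound on $\gamma$ controls the remaining boundary points. [Theorem 3.12]
3. Ridges built from Cantor sets show that the resulting threshold is exact. [Theorem 3.13]

The first proof approximates a potential by finitely many cones and contracts toward their vertices. This technique is familiar from Caravenna's work on Sudakov's theorem [4]. It relies on the star-shapedness of cells, for which see also [7].

**Theorem 3.10.** *Let $N$ be any norm, $u$ a potential, and $S$ a $\sigma$-compact set with $\mathcal H^{d-1}(S)=0$. The set of $x\in B(u,S)$ at which $u$ is differentiable and $C(\nabla u(x))$ is a half-line is null.*

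*Proof.* Let $Q$ be a closed ball with rational center and radius, and let $\delta\in(0,\frac12)$ be rational. Let $E$ be the set of $x$ such that:

- $|x-z|\le1/\delta$ for all $z\in Q$;
- $x\to z$ for some $z\in Q$;
- whenever $x\to z\in Q$, there is $\lambda\in[2\delta,1]$ with $z+\lambda(x-z)\in S$.

For $x$ as in the theorem, (2.1) puts all points $z$ with $x\to z$ on one half-line from $x$. Two of them belong to $S$. Taking $Q$ small and containing the farther one, and then $\delta$ small, gives $x\in E$. So it suffices to show that each $E$ is null.

Let $z_1,z_2,\dots$ be distinct and dense in $Q$. Let $\zeta_m(x)$ be the first of $z_1,\dots,z_m$ that minimizes $u(z_i)+N(x-z_i)$. For $0<\lambda\le1$, put
$$\Phi_{m,\lambda}(x):=\zeta_m(x)+\lambda(x-\zeta_m(x)).$$
Moving from $x$ to $\Phi_{m,\lambda}(x)$ lowers the minimizing expression by the $N$-distance traveled, and lowers the others by no more. Thus $\Phi_{m,\lambda}$ maps each set $\{\zeta_m=z_i\}$ into itself by a homothety of ratio $\lambda$. For every Borel function $\rho\ge0$, it follows that
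$$\int\rho\circ\Phi_{m,\lambda}\,dx\le\lambda^{-d}\int\rho\,dx.\tag{3.6}$$

Given $\eta>0$, cover $S$ by open balls of radii $r_l\le1$ with $\sum_lr_l^{d-1}<\eta$. Let $D_l$ be the concentric open balls of twice these radii, and let $\rho=\sum_lr_l^{-1}\mathbf 1_{D_l}$. This function is lower semicontinuous. By (3.6),
$$I_m(x):=\int_\delta^1\rho(\Phi_{m,\lambda}(x))\,d\lambda\qquad\text{satisfies}\qquad\int I_m\,dx\le C_d\,\delta^{-d}\eta.$$

If $x\in E$, every limit point $z$ of $\zeta_m(x)$ satisfies $x\to z$. For some $l$, the point $z+\lambda(x-z)$ then lies in $D_l$ for all $\lambda$ in a subinterval of $[\delta,1]$ of length $\delta r_l$. Hence $\liminf_mI_m(x)\ge\delta$. By Fatou's lemma, $E$ has outer measure at most $C_d\,\delta^{-d-1}\eta$. Let $\eta\to0$. ∎

**Corollary 3.11.** *If $N$ is strictly convex, every $\sigma$-compact $\mathcal H^{d-1}$-null set is a uniqueness set, and $s(N)=d-1$. Otherwise, $s(N)\le d-2$.*

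*Proof.* The uniqueness assertion follows from Theorems 2.5 and 3.10 and Rademacher's theorem.

For the upper bounds, suppose $C(\xi)$ has dimension $m\ge1$. Let $D$ be the closed unit ball of $C(\xi)^\perp$, and choose $e\in C(\xi)\setminus\{0\}$. Take $u(x)=\xi\cdot x$ and $S=D\cup(D-e)$. Then $B(u,S)$ contains $D+C(\xi)$, which has interior points. So $s(N)\le d-m$. ∎

As in the Euclidean argument of [12], the next proof controls the gradient of the potential by the position of a target, and then counts dimensions. Here the two targets need not lie on a common ray, and the control is only Hölder.

**Theorem 3.12.** *Let $d\ge3$, $0<\theta\le1$ and $c>0$. Suppose a flat ridge satisfies*
$$\gamma(\xi,\xi')\ge c\,|\xi-\xi'|^{1+1/\theta},\qquad|n(\xi)-n(\xi')|^2=o\big(\gamma(\xi,\xi')\big),\tag{3.7}$$
*the second estimate holding uniformly as $|\xi-\xi'|\to0$. Then every compact $S$ with $\mathcal H^{\theta(d-2)}(S)=0$ is a uniqueness set for its ridge norms.*

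*Proof.* Fix a potential $u$. By Theorems 3.5 and 3.10, almost every $x\in B(u,S)$ satisfies $x\notin S$ and $\nabla u(x)\in\Xi\cup-\Xi$. Replacing $u(x)$ by $u(-x)$ and $S$ by $-S$ exchanges the two signs, so it suffices to treat $\nabla u(x)\in\Xi$.

**Configurations.** A *configuration* is a tuple $X=(x,\xi,y_1,y_2)$ with $\xi\in\Xi$ and distinct $y_1,y_2\in S$, such that for $i=1,2$,
$$x\to y_i,\qquad x-y_i=\alpha_i\xi+\beta_in\in C(\xi)\setminus\{0\},\qquad n=n(\xi).$$
The coefficients depend continuously on $X$, and $\alpha_i>0$. Put $\alpha=\alpha_2-\alpha_1$ and $\beta=\beta_2-\beta_1$, so that $y_1-y_2=\alpha\xi+\beta n$. Label the targets so that either $\alpha>0$ (*type I*) or $\alpha=0<\beta$ (*type II*). By (2.1), each point $x$ under consideration belongs to a configuration.

The main claim is that every configuration $X_0$ has a bounded neighborhood in which any two configurations $X,X'$ of the same type as $X_0$ satisfy
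$$|\xi-\xi'|\le L\,|y_1-y_1'|^\theta.\tag{3.8}$$
Here and below, primes denote the data of $X'$, the letter $L$ denotes constants that may depend on $X_0$, and $o(1)$ tends to zero as the neighborhood shrinks.

**An exchange inequality.** Consider the two coefficient pairs
$$(\alpha_1+\alpha',\ \beta_1+\beta'),\qquad(\alpha_1'+\alpha,\ \beta_1'+\beta).$$
Their sum is $(\alpha_2+\alpha_2',\beta_2+\beta_2')$, which lies in the planar cone $\{(a,b):|b|\le\varepsilon a\}$. Both pairs are close to the value of $(\alpha_2,\beta_2)$ at $X_0$. That value satisfies at least one of the cone's two linear inequalities strictly, so both pairs satisfy that inequality. At least one pair satisfies the other inequality, because the sum does. Since (3.8) is symmetric, assume that the first pair does. Thus
$$q:=(\alpha_1+\alpha')\xi+(\beta_1+\beta')n\in C(\xi).$$

From $x\to y_1$ and $x'\to y_2'$, one has
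$$N(x-y_1)+N(x'-y_2')\le N(x-y_2')+N(x'-y_1).$$
Equivalently,
$$(\xi'-\xi)\cdot(y_1-y_2')\le R_\xi(x-y_2')+R_{\xi'}(x'-y_1).\tag{3.9}$$
Put $w=y_1'-y_1$, $\delta=|\xi'-\xi|$ and $\gamma=\gamma(\xi,\xi')$, and assume $|w|\le1$. Then
$$y_1-y_2'=\alpha'\xi'+\beta'n'-w,\qquad x'-y_1=(x'-y_1')+w,\qquad x-y_2'=q+e,$$
where $e=\alpha'(\xi'-\xi)+\beta'(n'-n)-w$. Note that $(\xi'-\xi)\cdot\xi'=\delta^2/2$. Applying (3.4) to both terms on the right of (3.9) gives
$$\frac{\alpha'}2\delta^2+\beta'\gamma\le\delta|w|+L|w|^2+(1+o(1))\frac{|e|^2}{2(\alpha_1+\alpha')}.\tag{3.10}$$

**Type I.** By (3.3), $\gamma=o(\delta^2)$ and $|e|\le(\alpha'+o(1))\delta+|w|$. So (3.10) becomes
$$\left(\frac{\alpha'\alpha_1}{2(\alpha_1+\alpha')}-o(1)\right)\delta^2\le L\big(\delta|w|+|w|^2\big).$$
The coefficient on the left has a positive limit. Hence $\delta\le L|w|$, which implies (3.8).

**Type II.** Now $\alpha'=0$, and $\beta'$ is bounded below by a positive constant. So (3.10) gives
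$$\gamma\le L\big(\delta|w|+|w|^2+|n'-n|^2\big).$$
The second estimate in (3.7) absorbs the last term. The first then gives $\delta^{1+1/\theta}\le L(\delta|w|+|w|^2)$. Either $\delta\le|w|$, or $\delta^{1/\theta}\le2L|w|$. In both cases (3.8) holds.

**Covering.** By the Lindelöf property, countably many such neighborhoods cover the configurations of each type. Fix one, and consider its configurations of that type whose $y_1$ lies in a set of diameter $r\le1$. Let $X'$ be one of them. By (3.8) and the Lipschitz continuity of $n$, all their points $x=y_1+\alpha_1\xi+\beta_1n$ lie within $Lr^\theta$ of the plane $y_1'+\operatorname{span}(\xi',n')$. They also lie in a fixed bounded set, so they have outer measure at most $Lr^{\theta(d-2)}$.

Summing over covers of $S$ with $\sum_lr_l^{\theta(d-2)}$ arbitrarily small shows that $B(u,S)$ is null. ∎

**Theorem 3.13.** *Let $d\ge3$ and $0<s\le d-2$. There is a partitioning norm for which every compact $\mathcal H^s$-null set is a uniqueness set, while some compact set of finite $\mathcal H^s$-measure is not. It can be chosen $C^1$ away from the origin and arbitrarily close to the Euclidean norm.*

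*Proof.* Finite sets are $\mathcal H^s$-null, so partitioning will follow from the other assertions. If $s=d-2$, take a ridge consisting of one point, with $f$ linear. Theorem 3.12 applies with $\theta=1$. The proof of Corollary 3.11 shows that uniqueness fails on a union of two $(d-2)$-dimensional balls.

Now let $\theta=s/(d-2)<1$.

**A convex function of one variable.** Starting from $[0,1]$, at stage $m\ge1$ remove an open gap of length $2^{-m}(m+1)^{-2}$ from the middle of each of the $2^{m-1}$ remaining intervals. The total length removed is less than $\frac12$. The resulting Cantor set $\Omega$ has positive measure in every neighborhood of $0$.

Define $g''$ on each gap of stage $m$ to be the symmetric tent function with that base and with integral $2^{-m/\theta}$. Let $g''=0$ elsewhere, and set $g(0)=g'(0)=0$. Because $\theta<1$, the heights of the tents tend to zero. So $g$ is convex and $C^2$, with $g''=0$ on $\Omega$. On an interval remaining after stage $m$, the function $g'$ increases by
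$$\sum_{l>m}2^{l-m-1}2^{-l/\theta}=C_\theta\,2^{-m/\theta}.\tag{3.11}$$

For distinct $t,t'\in\Omega$, let $I$ be the interval between them and $\ell$ its length. Put
$$b(t,t'):=g(t)-g(t')-g'(t')(t-t')=\int_I|t-\tau|\,g''(\tau)\,d\tau=\int_I|g'(\tau)-g'(t')|\,d\tau.$$
Choose $m$ with $\ell/8<2^{-m}\le\ell/4$. The midpoint of $I$ lies either in a gap of stage at most $m$, or in an interval remaining after stage $m$. Take that gap in the first case, and the central gap of that interval in the second. Either way, $I$ contains a gap of stage at most $m+1$ whose center is at distance at least $\ell/4$ from $t$. Hence
$$b(t,t')\ge\frac\ell4\left(\frac\ell{16}\right)^{1/\theta}.\tag{3.12}$$
Also,
$$|g'(t)-g'(t')|^2=2\int_I|g'(\tau)-g'(t')|\,g''(\tau)\,d\tau\le2\,b(t,t')\max_Ig''.\tag{3.13}$$
Since $g''(t)=0$, the maximum tends to zero uniformly with $\ell$.

**The ridge.** For small $\kappa>0$, define
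$$f(\xi):=\sum_{i=1}^{d-2}g(\xi_i)-\xi_d,$$
$$\Xi:=\{\xi\in\mathbb S:\ f(\xi)=0,\ \xi_{d-1}>0,\ \xi_1,\dots,\xi_{d-2}\in\Omega\cap[0,\kappa]\}.$$
Take $\kappa$ so small that $\xi_{d-1}\ge\frac12$ on $\Xi$ and $\Xi$ is a Lipschitz graph over all of $(\Omega\cap[0,\kappa])^{d-2}$. Then $\mathcal H^{d-2}(\Xi)>0$. On $\Xi$,
$$n(\xi)=\big(g'(\xi_1),\dots,g'(\xi_{d-2}),0,-1\big),\qquad\gamma(\xi,\xi')=\sum_{i=1}^{d-2}b(\xi_i,\xi_i'),$$
where $b(t,t)=0$. Thus $(\Xi,f)$ is a flat ridge, and (3.12) and (3.13) give (3.7). By Theorem 3.12, compact $\mathcal H^s$-null sets are uniqueness sets for its ridge norms.

By Theorem 3.6(2), the compact set $S=\{0\}\cup n(\Xi)$ is not a uniqueness set. By (3.11), for every $m$, the set $n(\Xi)$ is covered by $2^{m(d-2)}$ cubes of side $C_\theta2^{-m/\theta}$. Since $s=\theta(d-2)$, this gives $\mathcal H^s(S)<\infty$. ∎

**Corollary 3.14.** *For $d\ge3$, the critical dimensions of partitioning norms on $\mathbb R^d$ are exactly the numbers in $[0,d-2]\cup\{d-1\}$.*

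*Proof.* Corollary 3.11 excludes all other values and gives $d-1$. Theorem 3.13 gives $(0,d-2]$. For the value $0$, apply Theorem 3.8 to a Cantor set of Hausdorff dimension zero that is not contained in a line. ∎

## 4. Conclusions

For absolutely continuous sources, semi-discrete uniqueness extends from the $p$-norms with $1<p<\infty$ to exactly those norms whose gradient distribution vanishes on hyperplanes. When $d\ge3$, the only compact target sets that retain uniqueness across this whole class are the countable and the collinear ones. For an individual norm in the class, the critical dimension is $d-1$ under strict convexity, and otherwise can be any number from $0$ to $d-2$.

These results give the range of $s(N)$, but not a formula for it. For the operator norm, Section 3.1.2 shows that $s(N)\le1$ for all matrix sizes $m\ge3$; its exact value is not determined here.
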